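# The Phase Diagram in $N$ Point Energy Minimization

Claude

*Autonomous unpublished manuscript*

## Preface

Schwartz [**S**] proved that the Riesz energy of five points on the sphere has a single minimizer until the exponent reaches a computable threshold $15.048\ldots$, where a second configuration takes over. This paper determines the general form of that picture, for any number of points on a sphere of any dimension.

We prove that finitely many computable exponents cut the range $s>-2$ into phases. Inside a phase the minimizers are nondegenerate, they move analytically, and at each exponent they all have the same list of distances. In general dimension no stronger uniqueness is possible. We also prove that Schwartz's threshold is irrational.

We do not locate the exceptional exponents. In particular, for a given $N$ we cannot rule out that $s=1$ is one of them. The proofs use no computer calculations.

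# 1 Introduction

## 1.1 Energy and Equilibrium

Fix $d\ge 2$ and $N\ge d+1$. A *configuration* is a list $P=(p_1,\dots,p_N)$ of distinct points on the unit sphere $S^{d-1}\subset\mathbf R^d$. For $s\ne0$ its Riesz energy is
$$\mathcal E_s(P)=\operatorname{sign}(s)\sum_{i<j}\|p_i-p_j\|^{-s}.$$
We use the following terms.

- A *bond* is a pair of points of $P$. The *spectrum* of $P$ is the multiset of its $\binom N2$ bond lengths.
- An *equilibrium* is a critical point of $\mathcal E_s$. A *minimizer* is a global minimum.
- $P$ is *full* if its points span $\mathbf R^d$.
- An equilibrium is *nondegenerate* if the kernel of its Hessian consists only of the infinitesimal rotations.

The dependence of the minimizers on $s$ is understood only in special cases. The universal optima of Cohn and Kumar [**CK**], which on $S^2$ cover $N=4,6,12$, are minimizers for all $s>-2$. For $N=8$ on $S^2$, Kryvonos, Liehr and Taylor [**KLT**] give a computer-assisted proof that the unique minimizer is a square antiprism for all $s>-2$.

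For $N=5$ on $S^2$, Schwartz [**S**] shows that the triangular bi-pyramid (TBP) is the unique minimizer for $s\in(-2,0)\cup(0,s_5)$. Here $s_5=15.048\ldots$ is the number he denotes by the Hebrew letter shin. At $s_5$ the TBP and a square pyramid are both minimizers [**S**, §19.3]. The numerical studies [**MKS**] and [**NBK**] find transitions for other $N$ as well.

We know of no earlier uniqueness or nondegeneracy theorem for general $N$. Wilkie's o-minimality theorem [**W**] implies that each of these properties fails on a finite union of points and intervals, but it does not exclude the intervals. The usual transversality arguments do not exclude them either, because there is only one parameter to perturb.

## 1.2 Main Results

A real number is *exponentially algebraic* if it is a coordinate of a nonsingular real solution of a system of $k$ equations in $k$ unknowns $z_i$, each equation being an integer polynomial in the $z_i$ and the $\exp(z_i)$. We call all other real numbers *generic*. All but countably many real numbers are generic.

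**Theorem 1.1** *If $s$ is generic then every full equilibrium is nondegenerate.*

**Theorem 1.2** *Let $s$ be generic. Let $r_1,\dots,r_k$ be distinct numbers, each a bond length of some equilibrium for $\mathcal E_s$. These equilibria may have different $N$ and $d$. Then $r_1^{-s},\dots,r_k^{-s}$ are linearly independent over the algebraic numbers. In particular, two equilibria with the same energy have the same spectrum.*

From these two results we get the phase diagram.

**Theorem 1.3 (Main)** *There is an absolute constant $C$ with the following property. For each $N$ and $d$ there is a set $\mathcal S$ of at most $2^{CN^4}$ computable numbers, including $0$, such that:*

1. *If $s\notin\mathcal S$ then every full equilibrium is nondegenerate, and full equilibria with the same energy have the same spectrum.*
2. *Over each component of $(-2,\infty)-\mathcal S$, the minimizers form finitely many real analytic families up to isometry. Their Hessians are positive definite modulo rotations, and at each exponent they all have the same spectrum. Their number and their symmetry groups are constant on the component, and the minimal energy is real analytic there.*

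**Corollary 1.4** *Fix $N\ge4$. For all but finitely many $s>0$, the energy $\mathcal E_s$ is a Morse function on the space of $N$-point configurations on $S^2$ modulo rotations.*

**Remarks:**
(i) The exponent $s_5$ shows that exceptions do occur.
(ii) For general $d$, one cannot replace "have the same spectrum" by "are isometric". Non-isomorphic generalized quadrangles of the same order $(q,q^2)$ give non-isometric universal optima with the same $N$ and $d$. See [**CK**].

Schwartz suggests that his constant is transcendental. Here is what we can prove.

**Theorem 1.5** *The constant $s_5$ is irrational. If Schanuel's conjecture is true then $s_5$ is transcendental.*

## 1.3 Ideas in the Proof

We regard the lengths $r$ and the energies $r^{-s}$ of the bonds as separate numbers, and we count how many of them are algebraically independent. The equilibrium equations bound this count from above. A transcendence theorem of Bays, Kirby and Wilkie [**BKW**] bounds it from below. The two bounds agree, and this forces $s$ to be transcendental over all the lengths and energies. A degenerate Hessian would give a polynomial equation for $s$ over these numbers.

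Uniqueness needs a second idea, which is special to the sphere. A center of mass identity shows that the bond energies alone account for the whole count. They therefore satisfy no algebraic relations besides the multiplicative ones. A tie between different spectra would be an additive relation.

The result in [**BKW**] rests on Ax's theorem [**Ax**]. The closest earlier use of Ax's theorem known to us is the proof that Gaussian mixtures have finitely many critical points. See Okuno [**O**], who extends an argument of Wang, and Améndola and Rodriguez [**AR**]. Our upper bound is a version of the classical fact that conormal varieties are Lagrangian.

# 2 Outline of the Proof

## 2.1 Notation

Put $u=-s/2$. If $s$ is generic then so is $u$, and in particular $u$ is transcendental. For a bond $e=\{i,j\}$ define
$$x_e=\|p_i-p_j\|^2=2-2\,p_i\cdot p_j,\qquad w_e=x_e^{\,u}.$$
A *tangent vector* at $P$ is a list $v=(v_1,\dots,v_N)$ with $v_i\cdot p_i=0$. Thus $P$ is an equilibrium exactly when
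$$\sum_e w_e\,\frac{dx_e(v)}{x_e}=0\quad\text{for all tangent vectors } v.\tag{1}$$

Now take any finite list of equilibria for the same exponent, and number all their bonds from $1$ to $n$. Write $x=(x_1,\dots,x_n)$ and $w=(w_1,\dots,w_n)$. Let $m$ be the rank of the multiplicative group generated by the $x_e$. We write $\operatorname{td}$ for transcendence degree, taken over $\mathbf Q$ unless another field is shown.

## 2.2 The Dimension Count

The lower bound is [**BKW**, Theorem 1.1].

**Theorem 2.1 (Bays–Kirby–Wilkie)** *If $u$ is generic and $y_1,\dots,y_m>0$ are multiplicatively independent, then*
$$\operatorname{td}\big(\mathbf Q(u,y_1,\dots,y_m,y_1^u,\dots,y_m^u)/\mathbf Q(u)\big)\ge m.$$

In §3 we prove the upper bound, which holds for every $s\neq 0$.

**Lemma 2.2 (Isotropy)** $\operatorname{td}\mathbf Q(x,w)\le m$.

**Corollary 2.3** *If $s$ is generic then $\operatorname{td}\mathbf Q(x,w)=m$, and $u$ is transcendental over $\mathbf Q(x,w)$.*

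**Proof:** Apply Theorem 2.1 to $m$ multiplicatively independent entries of $x$. We get
$$m+1\le\operatorname{td}\mathbf Q(u,x,w)\le\operatorname{td}\mathbf Q(x,w)+1\le m+1.$$
So equality holds throughout. ♠

We deduce Theorem 1.1 from this corollary in §3.3.

## 2.3 Recovering the Lengths

In §4 we show that the lengths are algebraic over the energies.

**Lemma 2.4 (Recovery)** *If $s$ is generic then $\operatorname{td}\mathbf Q(w)=m$.*

**Proof of Theorem 1.2:** Take a list of equilibria in which all the $r_i$ occur. The $w_e$ generate a free abelian group of rank $m$. Let $z_1,\dots,z_m$ be a basis. Then $\mathbf Q(z)=\mathbf Q(w)$, so the $z_i$ are algebraically independent by the Recovery Lemma. The numbers $r_i^{-s}$ are distinct Laurent monomials in the $z_i$, and hence are linearly independent over the algebraic numbers.

The difference of two energies is, up to sign, a combination of such numbers whose coefficients are the differences of the multiplicities in the two spectra. This gives the last statement. ♠

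## 2.4 Endgame

In §5 we pass from generic exponents to all but finitely many. The bad exponents come from sets defined by exponential polynomials. Such a set has boundedly many components, and we show that each relevant component lies over a single exponent. In §6, which is independent of the rest, we prove Theorem 1.5.

# 3 The Dimension Count

## 3.1 Derivations

A *derivation* is an additive map $\delta:\mathbf R\to\mathbf R$ with $\delta(yz)=y\,\delta z+z\,\delta y$. No continuity is assumed. The derivations form a real vector space which is closed under commutators. For real numbers $z_1,\dots,z_k$, consider the space of all vectors $(\delta z_1,\dots,\delta z_k)$.

- **(D1)** This space has dimension $\operatorname{td}\mathbf Q(z)$.
- **(D2)** It is spanned by vectors with entries in $\mathbf Q(z)$.

Both facts are standard [**L**, VIII §5]. The partial derivatives with respect to a transcendence basis map $\mathbf Q(z)$ to itself, form a basis of the derivations $\mathbf Q(z)\to\mathbf R$, and extend to $\mathbf R$.

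## 3.2 Proof of the Isotropy Lemma

For a derivation $\delta$ define $a(\delta),b(\delta)\in\mathbf R^n$ by
$$a_e(\delta)=\frac{\delta x_e}{x_e},\qquad b_e(\delta)=\frac{\delta w_e}{w_e}.$$
Let $T$ be the space of all pairs $(a(\delta),b(\delta))$. By (D1), $\dim T=\operatorname{td}\mathbf Q(x,w)$.

Let $H\subset\mathbf R^n$ consist of the vectors $a$ such that $\sum k_ea_e=0$ whenever $k\in\mathbf Z^n$ and $\prod x_e^{k_e}=1$. This is a rational subspace of dimension $m$. The $w_e$ satisfy the same multiplicative relations as the $x_e$. Applying $\delta$ to these relations shows that $T\subset H\times H$.

Define
$$\langle a,b\rangle=\sum_e w_ea_eb_e,\qquad \Omega\big((a,b),(a',b')\big)=\langle a,b'\rangle-\langle a',b\rangle .$$
Since the $w_e$ are positive, the first form is an inner product. Hence $\Omega$ is a nondegenerate alternating form on $H\times H$.

**Lemma 3.1** *$\Omega$ vanishes on $T$.*

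**Proof:** Let $P$ be one of our equilibria, and apply $\delta$ to its coordinates. From $p_i\cdot p_i=1$ we get $p_i\cdot\delta p_i=0$, so $\delta P$ is a tangent vector. Also $\delta x_e=dx_e(\delta P)$. Summing Equation 1 over our list of equilibria gives
$$\sum_e w_e\,a_e(\delta)=0\quad\text{for every derivation }\delta.\tag{2}$$
Applying a second derivation $\delta'$ gives
$$\langle a(\delta),b(\delta')\rangle+\sum_e w_e\,\delta'\big(a_e(\delta)\big)=0.$$
Now swap $\delta$ and $\delta'$ and subtract. The quotient rule gives
$$\delta'\big(a_e(\delta)\big)-\delta\big(a_e(\delta')\big)=a_e(\delta'\delta-\delta\delta').$$
So the two sums cancel, by Equation 2 for the commutator. What remains is $\langle a(\delta),b(\delta')\rangle=\langle a(\delta'),b(\delta)\rangle$. ♠

Thus $T$ lies in its $\Omega$-orthogonal complement in $H\times H$, which has dimension $2m-\dim T$. Hence $\dim T\le m$. This proves the Isotropy Lemma.

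When $s$ is generic, Corollary 2.3 gives $\dim T=m$. In that case $T$ *equals* its $\Omega$-orthogonal complement. We use this in §4.

## 3.3 The Hessian

Now we prove Theorem 1.1. Let $s$ be generic, and let our list consist of one full equilibrium $P$. Let $K$ be the field of real numbers algebraic over $\mathbf Q(x,w)$. By the Gram–Schmidt process we can move $P$ by an isometry so that its coordinates lie in $K$.

Given a tangent vector $v$, move the points along the curves $(p_i+tv_i)/\|p_i+tv_i\|$. At $t=0$ we have
$$x_{ij}'=-2(v_i\cdot p_j+p_i\cdot v_j),\qquad x_{ij}''=2(p_i\cdot p_j)\big(\|v_i\|^2+\|v_j\|^2\big)-4\,v_i\cdot v_j.\tag{3}$$
The second derivative of $\sum x_e^u$ is $u\,(uA(v)+B(v))$, where
$$A(v)=\sum_e w_e\Big(\frac{x_e'}{x_e}\Big)^2,\qquad B(v)=\sum_e w_e\Big(\frac{x_e''}{x_e}-\Big(\frac{x_e'}{x_e}\Big)^2\Big).\tag{4}$$
These quadratic forms have coefficients in $K$.

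**Lemma 3.2** *If $A(v)=0$ then $v$ is an infinitesimal rotation.*

**Proof:** We have $v_i\cdot p_j=-p_i\cdot v_j$ for all $i$ and $j$, including $i=j$. If $\sum c_ip_i=0$ then $\sum c_iv_i$ is orthogonal to every $p_j$, and so vanishes. Hence $p_i\mapsto v_i$ extends to a linear map of $\mathbf R^d$. The same relations say that this map is skew-symmetric. ♠

Let $V$ be the orthogonal complement of the infinitesimal rotations in the tangent space. It is defined over $K$. In a basis of $V$ with entries in $K$, the polynomial
$$F(z)=\det\big((zA+B)|_V\big)$$
lies in $K[z]$. Its leading coefficient $\det(A|_V)$ is positive by Lemma 3.2. By Corollary 2.3, $u$ is transcendental over $K$. Hence $F(u)\ne0$.

The infinitesimal rotations lie in the kernel of the Hessian at any equilibrium, and we have shown that the Hessian is nondegenerate on their complement. This proves Theorem 1.1.

# 4 The Recovery Lemma

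## 4.1 A Balancing Identity

An equilibrium for the logarithmic energy has its center of mass at the origin. See [**DLT**]. The same argument gives a weighted statement for the Riesz energy. Put $\omega_i=\sum_{j\ne i}w_{ij}$.

**Lemma 4.1** *At an equilibrium, $\sum_i\omega_ip_i=0$. Consequently, for each $j$,*
$$\sum_{i\ne j}\omega_i\,x_{ij}=2\sum_i\omega_i.\tag{5}$$

**Proof:** Equation 1 says that for each $i$ there is a scalar $\lambda_i$ with
$$\sum_{j\ne i}\frac{2w_{ij}}{x_{ij}}\,(p_i-p_j)=\lambda_ip_i.$$
Since $2(p_i-p_j)\cdot p_i=x_{ij}$, the dot product with $p_i$ gives $\lambda_i=\omega_i$. When we sum over $i$, the terms on the left cancel in pairs. This proves the first statement. Taking the dot product with $p_j$ gives Equation 5. ♠

## 4.2 The End of the Proof

Let $s$ be generic and put $k=\mathbf Q(w)$. Let $Y\subset H$ be the space of all vectors $b(\delta)$. By (D1), $\dim Y=\operatorname{td}k$. So we must show that $Y=H$.

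Suppose not. The space $H$ is rational, $Y$ is defined over $k$ by (D2), and our inner product has coefficients in $k$. Hence there is a nonzero $a\in H$, orthogonal to $Y$, *whose entries lie in $k$*.

The pair $(a,0)$ is $\Omega$-orthogonal to $T$. By the end of §3.2 it belongs to $T$. So there is a derivation $\delta$ with
$$\delta x_e=a_ex_e,\qquad \delta w_e=0\qquad\text{for all } e.$$
This derivation vanishes on $k$. In particular it kills every $a_e$ and every $\omega_i$. Apply it twice to Equation 5, for any equilibrium on our list and any index $j$. The result is
$$\sum_{i\ne j}\omega_i\,a_{ij}^2\,x_{ij}=0.$$
All the $\omega_i$ and $x_{ij}$ are positive, so $a=0$. This contradiction proves the Recovery Lemma.

**Remark:** Some input from the geometry is necessary. Suppose that five "bonds" are constrained to the curve $x=(t,t^{-1},t^{-1},t^{-1},t^{-1})$. The critical point of $\sum x_e^u$ has $w=(2,\frac12,\frac12,\frac12,\frac12)$ for every $u\neq 0$. The dimension count holds for this constraint, but the analogue of Theorem 1.2 fails.

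# 5 Endgame

## 5.1 Minimizers are Full

When $s<0$ the energy extends continuously to lists with repeated points. When $s>0$ we give such lists infinite energy. In both cases a minimum exists by compactness. The following lemma is known; compare [**DM**] for the second half.

**Lemma 5.1** *For $s>-2$ and $s\neq 0$, a minimizer has distinct points and is full.*

**Proof:** Suppose that $-2<s<0$ and two points coincide. Move them a distance $\theta$ in opposite directions along a great circle. Their mutual energy drops by a quantity of order $\theta^{|s|}$. Their energy with any other point at the same location also drops. The remaining terms change by $O(\theta^2)$, because the first order changes cancel. Since $|s|<2$, the total drops for small $\theta$.

Next suppose that all the points are orthogonal to a unit vector $\mathbf n$. At most $d$ points of $\mathbf R^{d-1}$ can be mutually equidistant. So there are distinct $i,j,l$ with $p_i\cdot p_l\ne p_j\cdot p_l$. Write $p_i=c+v$ and $p_j=c-v$, and replace $v$ by $(\cos\theta)v+(\sin\theta)\|v\|\mathbf n$.

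The two points stay on the sphere, at the same distance from each other. Their dot products with any other point $p$ become $c\cdot p\pm(\cos\theta)\,v\cdot p$. The function $\operatorname{sign}(s)(2-2t)^{-s/2}$ is strictly convex for $s>-2$. So the contribution from each $p$ does not increase, and the contribution from $p_l$ decreases. ♠

## 5.2 Counting Components

We need a case of Khovanskii's bound. See [**Kh**] and [**GV**, §3].

**Theorem 5.2 (Khovanskii)** *There is an absolute constant $C_0$ with the following property. Let $D\geq 2$. A subset of $\mathbf R^\nu$ defined by finitely many polynomial equations of degree at most $D$ in the $z_i$ and the $\exp(z_i)$ has at most $2^{C_0\nu^2}D^{C_0\nu}$ connected components.*

Define two sets, with $s\ne0$ in both.

- $\mathcal A$ is the set of pairs $(s,P)$ where $P$ is a full degenerate equilibrium.
- $\mathcal B$ is the set of triples $(s,P,P')$ where $P$ and $P'$ are full nondegenerate equilibria with the same energy.

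**Lemma 5.3** *$\mathcal A$ and $\mathcal B$ have at most $2^{O(N^4)}$ connected components.*

**Proof:** As variables we take $u$, the coordinates of the points, and three numbers $\ell_e,h_e,y_e$ for each bond, subject to
$$\exp(\ell_e)=x_e,\qquad h_e=u\ell_e,\qquad y_ex_e=1.$$
Then $w_e=\exp(h_e)$. The equilibrium equations and the equality of energies become polynomial. A condition $f\ne0$ can be written $zf=1$ with one more variable. Fullness is the condition $\det\sum p_ip_i^{\,t}\ne0$.

Let $\pi$ be the orthogonal projection of $\mathbf R^{Nd}$ onto the tangent space. Let $M$ be the symmetric matrix of the form $(uA+B)(\pi v)+\|v-\pi v\|^2$. By Equations 3 and 4, its entries are polynomials of bounded degree in our variables and the $w_e$. At a full equilibrium its kernel contains the $\binom d2$-dimensional space of infinitesimal rotations. So the equilibrium is degenerate exactly when the coefficient of $z^{\binom d2}$ in $\det(M+zI)$ vanishes.

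Since $d<N$, both the number of variables and the degrees are $O(N^2)$. Our sets are continuous images of the sets so defined, and Theorem 5.2 applies. ♠

## 5.3 The Exceptional Set

The group $O(d)$ acts freely on full configurations, so the quotient $\mathcal M$ is a real analytic manifold. By the implicit function theorem, a full nondegenerate equilibrium $P$ at $s_0$ extends to an analytic *branch* $P(s)$ in $\mathcal M$. For $s$ near $s_0$ this is the only equilibrium near $P$.

Let $\mathcal S_1$ be the set of exponents which occur in $\mathcal A$. Each component of $\mathcal A$ projects to an interval of exponents. By Theorem 1.1 this interval contains no generic number, so it is a point. Hence $|\mathcal S_1|\le 2^{O(N^4)}$.

For $(s_0,P,P')\in\mathcal B$, consider the analytic function
$$\Theta(s)=\mathcal E_s(P(s))-\mathcal E_s(P'(s)).$$
Either $\Theta$ vanishes identically near $s_0$, or $s_0$ is an isolated zero. In the second case we call the triple a *crossing*. Equivalently, all nearby triples in $\mathcal B$ have exponent $s_0$. Let $\mathcal S_2$ be the set of exponents of crossings.

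The $O(d)\times O(d)$ orbit of a crossing is compact and open in $\mathcal B$, so it is a union of components. Hence $|\mathcal S_2|\le 2^{O(N^4)}$. We set
$$\mathcal S=\mathcal S_1\cup\mathcal S_2\cup\{0\}.$$

**Lemma 5.4** *Every member of $\mathcal S$ is computable.*

**Proof:** The set $\mathcal S$ is finite and is definable without parameters in the ordered field $\mathbf R$ with $\exp$. Using the order, each member is definable too. A real number definable in this way is exponentially algebraic, by [**JW**, Theorem 4.2]; see also [**BKW**, §2]. So it is a coordinate of a nonsingular solution of a system of integer exponential polynomials. Newton's method, started at a sufficiently close rational point, computes this solution to any precision. ♠

## 5.4 Proof of the Main Theorem

Let $s_0\notin\mathcal S$. Every full equilibrium at $s_0$ is nondegenerate, by the definition of $\mathcal S_1$. Suppose that two of them have the same energy. They do not form a crossing, so their branches have the same energy for all $s$ near $s_0$. By Theorem 1.2 the branches have the same spectrum at the nearby generic exponents. These exponents are dense and the sorted bond lengths are continuous, so the spectra agree at $s_0$. This proves Statement 1.

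Now let $I$ be a component of $(-2,\infty)-\mathcal S$ and let $s_0\in I$. By Lemma 5.1 and Statement 1, the minimizers at $s_0$ are nondegenerate and have the same spectrum. Their Hessians are therefore positive definite modulo rotations. They form a compact discrete subset of $\mathcal M$, so there are finitely many.

By lower semicontinuity of the energy, any limit of minimizers as $s\to s_0$ is a minimizer at $s_0$. So for $s$ near $s_0$, every minimizer lies on a branch through a minimizer at $s_0$. There are no crossings at $s_0$, so all these branches have the same energy. Hence all of them consist of minimizers.

We have shown that the set of minimizers in $I\times\mathcal M$ is a finite analytic covering of $I$. Since $I$ is an interval, this covering is a disjoint union of analytic graphs. In particular the minimal energy is analytic.

Relabeling the points permutes the graphs. The isometry classes of minimizers correspond to the orbits of this action, and the symmetry group of a minimizer is the stabilizer of its graph. Neither depends on $s\in I$. This proves Statement 2. ♠

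## 5.5 The Two-Dimensional Sphere

To prove Corollary 1.4, it remains to treat the equilibria on $S^2$ which are not full. These lie on a great circle. Let $s>0$.

Label the points in cyclic order, with angles $0=\theta_1<\dots<\theta_N<2\pi$. On this convex domain the energy is $\sum_{i<j}g(\theta_j-\theta_i)$, where $g(\theta)=(2\sin(\theta/2))^{-s}$. We have $(\log g)''>0$, and hence $g''>0$. So the Hessian in these variables is positive definite, and the regular polygon is the only critical point.

By reflection symmetry, the Hessian of the polygon splits into this part and a part normal to the plane. By Equation 3 the normal part is circulant, with eigenvalues
$$2u\sum_{j=1}^{N-1}\Big(2\sin\frac{\pi j}N\Big)^{-s-2}\Big(\cos\frac{2\pi j}N-\cos\frac{2\pi jk}N\Big),\qquad k=0,\dots,N-1.$$
The modes $k=1$ and $k=N-1$ are the two rotations which tilt the plane. For any other $k$, the terms $j=1$ and $j=N-1$ are equal and nonzero, and they dominate as $s\to\infty$. The sum is therefore a nonzero exponential sum in $s$, and has finitely many real zeros. Adding these zeros to $\mathcal S$ proves Corollary 1.4. ♠

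# 6 The Five Point Constant

## 6.1 Two Equations

Put $q=s_5/2$ and
$$a=2+2^{-q},\qquad b=6+3(2/3)^q+2^{-q}.$$
The TBP has energy $2^{-q}b$. The square pyramid with apex at the north pole and base at height $-\tau$ has energy $2^{-q}\phi(\tau)$, where
$$\phi(\tau)=4(1+\tau)^{-q}+2a(1-\tau^2)^{-q}.$$
Both the TBP and some such pyramid are minimizers at $s_5$. So there is $\tau\in(-1,1)$ with $\phi'(\tau)=0$ and $\phi(\tau)=b$. The first condition reads
$$(1-\tau)^{q+1}=a\tau.\tag{6}$$
In particular $\tau>0$. Equation 6 gives $\phi(\tau)=2(1+\tau)^{1-q}/\tau$, so the second condition reads
$$b\,\tau\,(1+\tau)^{q-1}=2.\tag{7}$$

## 6.2 Irrationality

Suppose that $q$ is rational. Then $a$ and $b$ are algebraic, and so is $\tau$ by Equation 6. Let $v$ be an extension of the $2$-adic valuation to the algebraic numbers, with $v(2)=1$. For positive algebraic $y$ we have $v(y^q)=q\,v(y)$.

In both $a$ and $b$, the term $2^{-q}$ has strictly the smallest valuation. So $v(a)=v(b)=-q$. Equations 6 and 7 give
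$$(q+1)\,v(1-\tau)=v(\tau)-q,\qquad v(\tau)+(q-1)\,v(1+\tau)=q+1.$$

If $v(\tau)<0$ then $v(1+\tau)=v(\tau)$. The second equation becomes $q\,v(\tau)=q+1$, which is impossible.

If $v(\tau)\ge0$ then $v(1-\tau)\ge0$, and the first equation gives $v(\tau)\ge q>0$. But then $v(1\pm\tau)=0$. The two equations now say that $v(\tau)=q$ and $v(\tau)=q+1$. This contradiction shows that $s_5$ is irrational.

## 6.3 Transcendence

Schanuel's conjecture says that if $z_1,\dots,z_k$ are linearly independent over $\mathbf Q$, then the field generated by the $z_i$ and the $\exp(z_i)$ has transcendence degree at least $k$. We assume it in this section only. Suppose that $q$ is algebraic. By §6.2 it is irrational.

For a finite list $y$ of positive numbers, define three integers:

- $n$ is the rank of the multiplicative group generated by the $y_i$ and the $y_i^q$.
- $t$ is the transcendence degree of the field they generate.
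- $\rho$ is the dimension, over the algebraic numbers, of the span of the $\log y_i$.

Choose $\rho$ of the logarithms which are independent over the algebraic numbers. Since $q$ is irrational, they and their multiples by $q$ are independent over $\mathbf Q$. So $2\rho\le n$. Schanuel's conjecture gives $n\le\rho+t$. Therefore
$$2\rho\le n\le 2t.\tag{8}$$

First take $y=(2,3)$. The Gelfond–Schneider theorem gives $\rho=2$. So $\alpha=2^q$ and $\beta=3^q$ are algebraically independent.

Now take $y=(2,3,1-\tau,1+\tau)$. By Equations 6 and 7, the field is $\mathbf Q(\alpha,\beta,\tau)$ and the group is generated by
$$2,\quad 3,\quad \alpha,\quad \beta,\quad 1-\tau,\quad 1+\tau,\quad (2\alpha+1)\tau,\quad (6\alpha\beta+3\alpha^2+\beta)\tau.$$
If $t=3$ then unique factorization in $\mathbf Z[\alpha,\beta,\tau]$ gives $n=8$. This contradicts Equation 8.

So $t=2$ and $n=4$. Each generator then has the form $c\,\alpha^i\beta^j$, with $c>0$ algebraic and $i,j$ rational. Distinct monomials $\alpha^i\beta^j$ are linearly independent over the algebraic numbers. The relation $(1-\tau)+(1+\tau)=2$ therefore forces $\tau$ to be algebraic. But then $2\alpha+1$ is an algebraic multiple of a monomial, which is false. This completes the proof of Theorem 1.5. ♠
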